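# THE PRICE OF TRANSFERRING ACCURACY THROUGH REPETITION IN LARGE LANGUAGE MODEL EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator without deployment labels can learn on labeled source prompts how accuracy varies with self agreement, and then apply that curve to deployment. Agreement must itself be measured by repeated calls. We determine the cost of this strategy when the two populations share an unknown 1-Lipschitz curve, the deployment law of agreement is at most $W\ge2$ times its source law, and the evaluator observes only scores. The prompts themselves need not overlap. With $K$ responses per prompt and unlimited prompts, the worst-case ambiguity in deployment accuracy has order $\min\{1,(\log W)/K\}$. Reaching a small error $\varepsilon$ takes $\Theta(W\varepsilon^{-4})$ source calls and $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ deployment calls, and one sequential matching procedure meets both budgets. Every design that fixes a prompt's number of responses before seeing them pays a third cost: the product of its two budgets must be $\Omega(W\varepsilon^{-7})$. The three conditions are also sufficient for such designs, up to factors of $\log W$. All these lower bounds hold for binary exact matching with a nondecreasing curve.

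## 1 INTRODUCTION

Suppose a model is right 70% of the time on benchmark questions where two of its responses agree 80% of the time. An evaluator can record this relation at every agreement level, measure agreement on unlabeled deployment prompts, and read off an accuracy estimate. The approach combines consistency-based confidence (Manakul et al., 2023; Farquhar et al., 2024; Lyu et al., 2025) with confidence-based performance prediction (Guillory et al., 2021; Garg et al., 2022). It allows a model to be confidently wrong, provided that this is equally common in both populations at each agreement level.

Some premise of this kind is unavoidable. Anonymous (2027) shows that, without one, repeated responses leave accuracy undetermined on all deployment prompts outside source coverage. That paper gives intervals under externally supplied bias bands, under the premise that the modal answer is true, and under approximation of the bias by functions computable from a prompt. A learned agreement curve falls outside these routes. The curve is unknown, and its argument can only be estimated by spending calls.

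This estimation step is the difficulty. If eight of ten response pairs agree, the likely true agreement of the prompt depends on the population that supplied it. The relation between accuracy and *measured* agreement therefore shifts even when the underlying curve is invariant. Adding prompts does not remove the resulting bias.

We ask how many calls the best possible transfer procedure needs, and where it should spend them. We assume a shared Lipschitz curve, an overlap bound $W$ on agreement levels, and access to scores only. There are three main results.

1. **Overlap enters identification logarithmically (Section 3).** With $K$ responses per prompt, the worst-case identification diameter has order $\min\{1,(\log W)/K\}$. Regressing accuracy on measured agreement can have bias of the order of its square root.
2. **Sequential matching attains the optimal call budgets (Section 4).** Up to universal constants, $W\varepsilon^{-4}$ source calls and $\varepsilon^{-2}\log^2(1/\varepsilon)$ deployment calls are necessary and jointly sufficient. Most repetition thus belongs on the labeled side. The number of labels used does not depend on $W$.
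3. **Batch designs couple the two budgets (Section 5).** If each prompt's response count is chosen before its responses are seen, the minimax error for fixed $W$ acquires the term $(N_PN_Q)^{-1/7}$, where $N_P,N_Q$ are the call budgets. Stopping early within a prompt therefore gives a polynomial saving.

## 2 Problem Setting and Observable Information

We use the notation of Anonymous (2027). Source and deployment prompts have laws $P$ and $Q$, and *target* means deployment. Responses to a prompt $x$ are independent draws from $G(\cdot\mid x)$. The task has a truth $y^\star(x)$ and a symmetric score $s_x$ with values in $[0,1]$. A *world* specifies all these objects.

**Definition 1** (Accuracy and agreement)**.** For independent responses $A,A'$ to $x$, let

$$a(x)=\mathbb E\,s_x(A,y^\star(x)),\qquad c(x)=\mathbb E\,s_x(A,A').$$

The target accuracy is $\bar a=\mathbb E_Qa(X)$, and the target risk is $R_Q=1-\bar a$. Write $\mu$ and $\nu$ for the laws of $c(X)$ under $P$ and $Q$.

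**Assumption 2** (Transferable agreement curve)**.** For a known $W\ge2$ and an unknown 1-Lipschitz function $g:[0,1]\to[0,1]$,

$$\mathbb E_P[a\mid c]=g(c),\qquad \mathbb E_Q[a\mid c]=g(c),\qquad \nu\le W\mu. \tag{1}$$

Let $\mathcal M_W$ be the class of such worlds. In this class $\bar a=\int g\,d\nu$. The overlap condition concerns one number per prompt, so $P$ and $Q$ may be mutually singular. The laws $\mu,\nu$ are unknown and need not have densities. Any fixed Lipschitz constant larger than one changes only the constants below.

The evaluator may draw fresh prompts and request responses to any prompt drawn so far. Each response costs one *call*. The evaluator sees the scores between responses to the same prompt. Labeling a source prompt also reveals the scores of its responses against the truth. Prompt text is not used.

**Definition 3** (Designs and sufficient budgets)**.** A *sequential* design chooses each call using all earlier observations. A *batch* design fixes the number of responses to each prompt before seeing the first of them. That number may vary across prompts and depend on earlier prompts. Budgets $(N_P,N_Q)$ are *$\varepsilon$-sufficient* for a class of designs if some design in the class makes at most $N_P$ source calls and $N_Q$ target calls, and returns $\widehat R$ with

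$$\mathbb P(|\widehat R-R_Q|\le\varepsilon)\ge3/4\quad\text{in every world of }\mathcal M_W.$$

Our estimators use two measurements. An *agreement bit* takes two fresh responses and equals one with probability equal to their score. The bits of $x$ are independent Bernoulli variables with mean $c(x)$, so their law depends on $x$ only through $c(x)$. A *grade* is the score of one fresh source response against the truth, and has mean $a(x)$.

Throughout, $C,\kappa,\varepsilon_0$ are positive universal constants. The symbols $\lesssim$ and $\asymp$ hide universal constants unless a subscript says otherwise.

## 3 Identification from Agreement Overlap

We begin with unlimited prompts and $K$ responses to each. Call two worlds *$K$-equivalent* if they give the same law of pairwise scores on a target prompt, and the same joint law of pairwise and truth scores on a source prompt. Let $\mathcal D(K,W)$ be the supremum of $|R_Q-R_Q'|$ over $K$-equivalent worlds in $\mathcal M_W$.

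**Theorem 4** (Agreement overlap frontier)**.** *For all $K\ge2$ and $W\ge2$,*

$$\mathcal D(K,W)\asymp\min\Big\{1,\frac{\log W}{K}\Big\}.$$

*The lower bound holds for binary exact matching with nondecreasing curves.*

The observations determine about $K/2$ moments of $\mu$, $g\mu$ and $\nu$. Testing these moments against localized nonnegative polynomials shows that two compatible curves differ by more than $t$ only on source mass $Ce^{-\kappa Kt}$. Deployment can multiply that mass by $W$, which produces the logarithm. The lower bound hides a rare agreement level inside a gap of width about $(\log W)/K$. Appendix A.2 gives both arguments.

The usual recalibration does not reach this frontier, even with its regression function known exactly.

**Proposition 5** (Bias of direct recalibration)**.** *For all $K,W\ge2$, some binary exact-match world in $\mathcal M_W$ has the following property. For every statistic $Z$ of the pairwise scores of $K$ responses, the regression $m(z)=\mathbb E_P[a\mid Z=z]$ satisfies*

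$$|\mathbb E_Qm(Z)-\bar a|\gtrsim\min\Big\{1,\sqrt{(\log W)/K}\Big\}.$$

Theorem 4 treats prompts as free. The next section charges for every call.

## 4 Optimal Call Budgets from Sequential Matching

To estimate the curve at a target prompt, we look for source prompts with nearly the same agreement and grade those. Measuring every candidate precisely would waste calls. We instead use a screen that dismisses distant candidates cheaply.

Let $w$ be the least power of two with $w\ge W$. Fix a center $z\in[0,1]$ and a radius $r=2^{-l}$ with $l\ge1$. The procedure $\mathrm{Screen}(z,r)$ runs stages $k=-2l,\dots,\log_2w$ on one prompt. Stage $k$ draws $n_k$ fresh bits and rejects if their mean differs from $z$ by more than $t_k$, where

$$n_k=2^kr^{-2},\qquad t_k=\begin{cases}8r\,2^{-2k/3},&k\le0,\\ 8r\,(2-2^{-k/4}),&k\ge0.\end{cases} \tag{2}$$

A prompt that passes every stage is accepted. The tolerance first shrinks and then grows slightly. The shrinking part removes distant prompts. The growing part makes it unlikely that a borderline prompt consumes many calls and is then rejected.

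The procedure $\mathrm{Match}(z,j)$ runs rounds $i=0,\dots,j-1$ with radii $r_i=2^{i-j}$. Round $i$ applies $\mathrm{Screen}(z,r_i)$ to fresh source prompts in turn and returns the first one accepted. The round is abandoned after $8^{i+1}wr_i^{-2}$ bits. If all rounds fail, a final round $j$ returns a fresh source prompt without screening.

**Lemma 6** (Matching at the cost of measuring)**.** *Under Assumption 2, draw $X'\sim Q$, let $Z$ be the mean of $4^j$ bits of $X'$, and let $X=\mathrm{Match}(Z,j)$. The expected number of source calls is $O(W4^j)$, and*

$$\mathbb E\big(c(X)-c(X')\big)^2\lesssim4^{-j},\qquad \mathbb E[a(X)\mid X',Z,c(X)]=g(c(X)).$$

Measuring one prompt to precision $2^{-j}$ already takes order $4^j$ calls. On average, finding a match at that precision costs only a factor $O(W)$ more, although there are $2^j$ agreement levels to search.

For a target prompt, compute $Z$ once, run $\mathrm{Match}(Z,j)$ independently $4^j$ times, and take one grade from each returned prompt. Let $F_j$ be the mean grade, and put $F_{-1}=0$. Write $D_j=F_j-F_{j-1}$, with both terms computed on the same target prompt. Following the multilevel Monte Carlo principle (Giles, 2008), we average independent copies of these differences:

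$$\widehat R=1-\sum_{j=0}^J\frac1{m_j}\sum_{u=1}^{m_j}D_j^{(u)},\qquad m_j=4^{J-j}\min\{J,2^{J-j}\}. \tag{3}$$

**Theorem 7** (Sequential call complexity)**.** *Let $W\ge2$ and $0<\varepsilon\le\varepsilon_0$. Budgets satisfying*

$$N_P\ge CW\varepsilon^{-4},\qquad N_Q\ge C\varepsilon^{-2}\log^2(1/\varepsilon) \tag{4}$$

*are $\varepsilon$-sufficient for sequential designs, using at most $C\varepsilon^{-2}\log^2(1/\varepsilon)$ source labels. Conversely, all $\varepsilon$-sufficient budgets satisfy Eq. (4) with $\kappa$ in place of $C$. The converse holds with free source labels, binary exact matching, and nondecreasing curves.*

The two costs have different origins. On the target side, refining an agreement estimate changes the curve value only slightly, so few prompts need precise measurement. On the source side, grades remain noisy however precisely agreement is measured. Comparing two agreement levels at distance $\varepsilon$ takes about $\varepsilon^{-2}$ graded prompts, and finding each prompt at the rarer level can take $W\varepsilon^{-2}$ calls. Appendices A.3 and A.4 contain the proofs.

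## 5 A Product Barrier for Batch Designs

Evaluation pipelines usually request a block of responses at once. Batch designs include the common cluster size of Anonymous (2027), unequal cluster sizes, and allocations tuned on a pilot sample. All of them face a constraint that involves both budgets.

**Theorem 8** (Batch call complexity)**.** *Let $W\ge2$ and $0<\varepsilon\le\varepsilon_0$. Budgets that are $\varepsilon$-sufficient for batch designs satisfy*

$$N_P\ge\kappa W\varepsilon^{-4},\qquad N_Q\ge\kappa\varepsilon^{-2}\log^2(1/\varepsilon),\qquad N_PN_Q\ge\kappa W\varepsilon^{-7}. \tag{5}$$

*This holds with free source labels, binary exact matching, and nondecreasing curves. Conversely, suppose $N_P/\log W$ and $N_Q/\log W$ satisfy Eq. (5) with $C$ in place of $\kappa$. Then $(N_P,N_Q)$ is $\varepsilon$-sufficient, even with every cluster size fixed in advance.*

To see the exponent, divide the agreement axis into about $1/\varepsilon$ cells. In each cell the curve tilts up or down, and deployment mass leans left or right. Accuracy depends on whether these directions tend to coincide. A batch design cannot steer source calls toward chosen cells, so it gains information of order $N_P\varepsilon^5/W$ about each tilt. Its total information about the leans has order at most $N_Q\varepsilon^2$. Appendix A.5 shows that detecting their correlation requires the product of these quantities to be bounded below. Sequential matching escapes the barrier by concentrating source calls where target prompts were measured.

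**Corollary 9** (Minimax errors)**.** *For $N_P,N_Q,W\ge2$, let $\varepsilon_{\rm seq}$ and $\varepsilon_{\rm batch}$ be the infimal errors for which $(N_P,N_Q)$ is sufficient in the two design classes. Then*

$$\varepsilon_{\rm seq}\asymp\min\Big\{1,\Big(\frac W{N_P}\Big)^{1/4}+\frac{\log N_Q}{\sqrt{N_Q}}\Big\},\qquad \varepsilon_{\rm batch}\asymp_W\frac1{N_P^{1/4}}+\frac{\log N_Q}{\sqrt{N_Q}}+\frac1{(N_PN_Q)^{1/7}}.$$

With the optimal source budget, a batch design needs at least order $\varepsilon^{-3}$ target calls. With the optimal target budget, it needs at least order $W\varepsilon^{-5}/\log^2(1/\varepsilon)$ source calls. Its minimax error is therefore not of the order of a source term plus a target term, each taken with the other budget unlimited.

## 6 Related Work

**Agreement as evidence of accuracy.** Anonymous (2027) poses the transfer problem studied here and separates prompt sampling from response sampling. Its lower bounds treat the resources one at a time. Xiao et al. (2025) examine hypotheses linking consistency to correctness. Guillory et al. (2021) and Garg et al. (2022) predict shifted accuracy from confidence scores that are observed exactly, and Afrin & Shihab (2026) audit whether recalibration maps transfer. We assume that the underlying curve transfers and determine the remaining statistical cost.

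**Known functions of the response law.** Tian et al. (2017) use moments and polynomial approximation to learn binomial mixtures. Nowak (2025) and Lin et al. (2026) study self-consistency and threshold metrics with a common cluster size. If $g$ is known, our target is a nested expectation, for which cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ is a standard multilevel bound (see Giles & Goda, 2019). Adaptive and preassigned designs for nested expectations, including lower bounds, are studied in arXiv:2612.50848. The target term of Theorem 7 belongs to this known-curve problem. We prove it for completeness and do not claim it as new. Our contributions concern an unknown curve: the overlap frontier, the source cost, the joint attainment of both budgets, and the product barrier.

**Adjustment with mismeasured covariates.** Matching is a classical adjustment method (Abadie & Imbens, 2006). Measurement error is known to slow regression (Fan & Truong, 1993) and to bias adjustment (Battistin & Chesher, 2014; Lockwood & McCaffrey, 2016). Proposition 5 is an instance of that bias. These works take the measurement mechanism as given, whereas our evaluator buys precision separately for each prompt.

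**Proof techniques.** The screen follows the early-stopping principle of Wald (1945). Lemma 12 is a version of the single-coin reduction of Lee & Valiant (2021). Correlated random signs are the standard hard family for bilinear functionals (Robins et al., 2009). We analyze them through posterior martingales to allow adaptive cluster sizes. Reweighting an alternating measure by a polynomial, as in Appendix A.2, is familiar from dual polynomial constructions (Bun et al., 2018).

## 7 Conclusion

A shared Lipschitz agreement curve lets repetition replace deployment labels when agreement levels overlap, even if prompts do not. The cost is quartic in the inverse error on the source side and nearly quadratic on the deployment side. Meeting both costs at once requires sequential decisions within a prompt. These are worst-case results for independent responses and evaluators that use scores only. Smoother curves or informative prompt features may lower the cost. Unlabeled deployment responses cannot verify that the curve is shared, so every guarantee remains conditional on Assumption 2.

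## AI USE STATEMENT

An AI system developed the results and proofs and wrote this manuscript. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 2 specifies the model, and Appendix A proves every result. The paper uses no data or numerical experiments.

## A Complete Proofs

We repeatedly use Hoeffding's inequality: the mean of $n$ independent bits deviates from its expectation by at least $t$ with probability at most $2e^{-2nt^2}$.

### A.1 Binary worlds

All lower bounds use the following family. A prompt carries a parameter $\theta\in[1/4,3/4]$ and a truth $Y\in\{-1,1\}$. Its responses are independent signs with mean $\theta$, scored by exact matching. Thus $c=(1+\theta^2)/2$ and $a=(1+\theta Y)/2$. In both populations let

$$\mathbb E[Y\mid\theta]=\tfrac18+v(\theta),\qquad |v|\le\tfrac1{16},\qquad v\text{ is }\tfrac1{16}\text{-Lipschitz}. \tag{6}$$

It suffices to define $v$ on the source support, since Lipschitz extension and clipping preserve both bounds.

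The curve is $g(c)=1/2+\theta/16+\theta v(\theta)/2$. Its derivative in $\theta$ lies in $[1/128,15/128]$ almost everywhere, and $dc/d\theta\ge1/4$. Hence $g$, extended by constants, is nondecreasing and 1-Lipschitz. Since $c$ determines $\theta$, we regard $\mu,\nu$ as laws of $\theta$ in these worlds. The world belongs to $\mathcal M_W$ whenever $\nu\le W\mu$, and

$$\bar a=\frac12+\int\Big(\frac\theta{16}+\frac{\theta v(\theta)}2\Big)d\nu. \tag{7}$$

In the lower bounds we reveal the responses themselves, and reveal each source truth with the first response to its prompt. This can only help the evaluator.

### A.2 The agreement overlap frontier

**Lemma 10** (Polynomial separation)**.** *Let $E,F\subseteq[0,1]$ be at distance at least $t\in(0,1]$, and let $nt\ge16$. Some polynomial $k$ of degree at most $n$ is nonnegative on $[0,1]$, at least $1/2$ on $E$, and at most $32e^{-nt/8}$ on $F$.*

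*Proof.* Put $\ell=\lceil7/t\rceil\le8/t$ and $p=\lfloor n/\ell\rfloor\ge2$. Let $\Phi$ be the probability density on the circle proportional to

$$\Big(\frac{\sin(\ell\phi/2)}{\ell\sin(\phi/2)}\Big)^{2p}.$$

It is an even trigonometric polynomial of degree at most $n$. The quotient is at least $0.9$ for $|\phi|\le1/\ell$. Its absolute value is at most $\pi/(\ell|\phi|)$ on $[-\pi,\pi]$. The mass of $\Phi$ outside $[-t,t]$ is therefore at most

$$\frac{2t(\pi/7)^{2p}}{(2/\ell)\,0.9^{2p}}\le8\cdot4^{-p}\le\min\{1/2,\,32e^{-nt/8}\}.$$

Set $x(\phi)=(1+\cos\phi)/2$ and convolve $\Phi$ with the indicator of $\{\phi:\operatorname{dist}(x(\phi),E)\le t/2\}$. The result is even, so it equals $k(x(\phi))$ for a polynomial of degree at most $n$. Since $x(\cdot)$ is $1/2$-Lipschitz, the tail bound gives both inequalities. □

*Proof of Theorem 4, upper bound.* We may assume $K\ge5$. Put $n=\lfloor(K-1)/4\rfloor$. Given the prompt, the product of the scores of $i\le2n$ disjoint response pairs has mean $c^i$. Multiplying by the grade of one further response gives mean $ac^i$. Two $K$-equivalent worlds $(\mu,\nu,g)$ and $(\mu',\nu',g')$ thus share the moments of $\mu$, $\nu$ and $g\mu$ through degree $2n$.

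Jackson's theorem states that a 1-Lipschitz function on $[0,1]$ is uniformly within $\eta=C/n$ of a polynomial of degree at most $n$ (DeVore & Lorentz, 1993). Let $q$ approximate $g'$ in this way, and put $f=g-g'$. For a polynomial $k\ge0$ of degree at most $n$, we have $\int kg\,d\mu=\int kg'\,d\mu'$. Moreover, $k$ and $kq$ have the same integrals under $\mu$ and $\mu'$. Hence

$$\Big|\int kf\,d\mu\Big|=\Big|\int k(g'-q)\,d(\mu'-\mu)\Big|\le2\eta\int k\,d\mu. \tag{8}$$

Let $I=\int|f|\,d\mu$ and $t_0=C_0/n$, where $C_0$ is large enough that $t_0\ge\max\{\eta,16/n\}$. For $t_0\le t\le1$, the sets $E=\{f\ge4t\}$ and $F=\{f\le2t\}$ are at distance at least $t$, because $f$ is 2-Lipschitz. Take $k$ from Lemma 10. Eq. (8) gives $\int k(f-2\eta)\,d\mu\le0$. The integrand is nonnegative off $F$ and at least $t$ on $E$. On $F$ it is at least $-32e^{-nt/8}(|f|+2\eta)$. Applying the same argument to $-f$ yields

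$$\mu(|f|\ge4t)\le64e^{-nt/8}(I+2\eta)/t\qquad(t\ge t_0), \tag{9}$$

where the case $t>1$ is trivial.

For large $C_0$, integration of Eq. (9) gives $I\le4t_0+(I+2\eta)/2$, so $I\lesssim1/n$. Substituting back shows that $\mu(|f|\ge4t)\le Ce^{-nt/8}$ for every $t>0$. By overlap,

$$\int|f|\,d\nu\le4\int_0^\infty\min\{1,CWe^{-nt/8}\}\,dt\lesssim\frac{\log W}n.$$

Finally, $|\int g'\,d(\nu-\nu')|\le2\eta$, since $q$ has equal integrals under $\nu$ and $\nu'$. Adding the last two bounds proves the claim. □

*Proof of Theorem 4, lower bound.* Fix an integer $1\le m\le K$ and put $n=4K$. Let $x_i=\sin(\pi i/(2n))$ for $|i|\le n$, so that $|i|/n\le|x_i|\le2|i|/n$. Set $\omega_i=(-1)^i$, halved when $|i|=n$. Discrete orthogonality of cosines gives $\sum_i\omega_iq(x_i)=0$ for every polynomial $q$ of degree less than $2n$.

Let $\ell$ be the largest odd integer at most $n/(2m+2)$, so that $\ell\ge n/(12m)$. With $T_\ell$ the Chebyshev polynomial, define

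$$u(x)=\Big(\frac{T_\ell(x)}{\ell x}\Big)^{2m+2}\prod_{k=1}^m\Big(1-\frac{x^2}{x_k^2}\Big),\qquad\lambda_i=\omega_iu(x_i).$$

The degree of $u$ is at most $n$, so the weights $\lambda_i$ annihilate all polynomials of degree at most $K$. We have $\lambda_0=1$ and $\lambda_i=0$ for $1\le|i|\le m$. For $|i|>m$,

$$|\lambda_i|\le\Big(\frac{12m}{|i|}\Big)^{2m+2}\frac{(2|i|)^{2m}}{(m!)^2}\le\frac{C^m}{i^2}.$$

Retain the nodes with $i=0$ or $|i|>m$, and let $h_i$ be the distance from $x_i$ to the nearest other retained node. Then $h_0\asymp m/n$. The formula for a difference of sines gives $h_i\ge(n-|i|+1)/(4n^2)$. Since $\sum_{i=1}^nn/(i^2(n-i+1))$ is bounded, $\sum_{|i|>m}|\lambda_i|/h_i\lesssim C^mn$.

On the retained nodes set

$$\theta_i=\tfrac12+\tfrac14x_i,\qquad\mu(\{\theta_i\})\propto|\lambda_i|/h_i,\qquad v(\theta_i)=\operatorname{sign}(\lambda_i)\,h_i/128.$$

Both $v$ and $-v$ satisfy Eq. (6), because $h_i+h_k\le2|x_i-x_k|$ for $i\ne k$. The preceding estimates give $\mu_0:=\mu(\{1/2\})\ge C_1^{-m}$ for a universal $C_1\ge2$. Let $\gamma=\min\{1,(W-1)\mu_0\}$, and let $\nu$ be $(1-\gamma)\mu$ plus mass $\gamma$ at $1/2$. Then $\nu\le W\mu$.

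The measure $v\mu$ is proportional to $\lambda$, and the probability of any $K$ responses is a polynomial of degree $K$ in $\theta$. The worlds with $v$ and $-v$ are therefore $K$-equivalent. By Eq. (7), their accuracies differ by

$$\int\theta v\,d\nu=\gamma h_0/256\asymp\gamma m/K.$$

Choose $m=\min\{K,\lceil\log W/\log C_1\rceil\}$. Then $\gamma\ge1/(2C_1)$, which completes the proof. □

*Proof of Proposition 5.* Take $v=0$ and $\delta=\frac14\min\{1,\sqrt{(\log W)/K}\}$. Let $\mu$ put masses $1-1/W$ and $1/W$ at $1/2$ and $1/2+\delta$. Let $\nu$ be concentrated at the second point. The two curve values differ by $\delta/16$.

Let $\Lambda$ be the likelihood ratio of $Z$ at the second point relative to the first. Data processing for the $\chi^2$ divergence gives $\mathbb E_Q\Lambda\le(1+4\delta^2/3)^K\le W$. The source posterior probability of the second point is $\Lambda/(W-1+\Lambda)$. By Jensen's inequality, its $Q$-mean is at most $W/(2W-1)\le2/3$. The bias is thus at least $\delta/48$. □

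### A.3 Sequential matching

**Lemma 11** (One screen)**.** *Apply $\mathrm{Screen}(z,r)$ to a prompt with $D=|c-z|$, and let $\alpha$ be its acceptance probability.*

*(a) If $D\le r$, then $\alpha\ge1/2$.*

*(b) The expected number of bits is at most $Cr^{-2}(1+D/r)^{-3/2}+4wr^{-2}\alpha$.*

*(c) If $D\ge32r$, the last stage, once entered, is passed with probability at most $2e^{-D^2/r^2}$.*

*Proof.* If $D\le r$, stage $k$ rejects with probability at most $2\exp(-98\cdot2^{|k|/3})$. These bounds sum to less than $1/2$, proving (a).

Suppose $D\ge32r$, and call a stage *tight* if $t_k\le D/2$. These are exactly the stages with $2^k\ge(16r/D)^{3/2}$. A tight stage is passed with probability at most $2e^{-n_kD^2/2}$, which proves (c) because $w\ge2$. The stages through the first tight one use $O(1+r^{-2}(r/D)^{3/2})$ bits. The later stages use in expectation at most

$$\sum_k4n_ke^{-n_kD^2/2}\lesssim D^{-2}$$

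bits. Both $1$ and $D^{-2}$ are at most $r^{-2}(r/D)^{3/2}$, so (b) holds in this case.

Suppose now that $D<32r$. For $k\ge1$, Eq. (2) gives

$$t_k-t_{k-1}\ge\tfrac32\,r\,2^{-k/4}. \tag{10}$$

Let $k^*$ be the least $k\ge1$ with $t_{k-1}\ge D$, or infinity if there is none. The stages $k\le1$ use at most $4r^{-2}$ bits. If $2\le k<k^*$, then $D>t_{k-1}$. Reaching stage $k$ requires passing stage $k-2$, which by Eq. (10) has probability at most $2\exp(-2\cdot2^{(k-1)/2})$. All stages before $k^*$ therefore use $O(r^{-2})$ bits in expectation.

If $k\ge k^*$, then $D\le t_{k-1}$, and stage $k$ rejects with probability at most $2\exp(-4\cdot2^{k/2})$. These bounds sum to less than $1/2$. Hence stage $k^*$, if it exists, is reached with probability at most $2\alpha$. The remaining stages use at most $2wr^{-2}$ bits, which proves (b). □

*Proof of Lemma 6.* Put $u=c(X')$. Let $\tau(z,r)$ be the expected number of bits until acceptance in a round with no cap. By Wald's identity, it equals the mean cost of one screen divided by the mean acceptance probability. Lemma 11(a) and (b) give

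$$\tau(z,r)\lesssim r^{-2}\Big(W+\frac{\int(1+|c-z|/r)^{-3/2}\,d\mu(c)}{\mu([z-r,z+r])}\Big).$$

Partition $[0,1]$ into intervals $I$ of length $r/2$. If $u\in I$ and $|Z-u|\le r/2$, then $I\subseteq[Z-r,Z+r]$ and $1+\operatorname{dist}(c,I)/r\le2(1+|c-Z|/r)$. Summing over intervals with $\nu(I)>0$,

$$\mathbb E\big[\tau(Z,r)\mathbf 1\{|Z-u|\le r/2\}\big]\lesssim r^{-2}\Big(W+\sum_I\frac{\nu(I)}{\mu(I)}\int\Big(1+\frac{\operatorname{dist}(c,I)}r\Big)^{-3/2}d\mu(c)\Big)\lesssim Wr^{-2}. \tag{11}$$

The last step uses $\nu(I)\le W\mu(I)$ and the convergence of $\sum_kk^{-3/2}$.

We also have $\mathbb P(|Z-u|>r_i/2)\le2e^{-4^i/2}$. Imagine running every screening round, whether or not it is needed. By Eq. (11) and Markov's inequality, round $i$ fails with probability $O(8^{-i})$. Hence each round $i\le j$ is reached with probability $O(8^{-i})$. The expected number of bits is at most a constant times

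$$\sum_i8^{-i}\,8^{i+1}wr_i^{-2}\lesssim W4^j.$$

Next condition on $Z$ and on reaching round $i<j$. Only the first $8^{i+1}$ prompts to enter the last stage can complete it within the cap. For $y\ge32r_i$, Lemma 11(c) bounds the probability that this round returns a prompt with $|c-Z|>y$ by $2\cdot8^{i+1}e^{-y^2/r_i^2}$. Integrating the minimum of this bound and one shows that the round contributes $O((1+i)r_i^2)$ to the conditional second moment. The same bound is trivial for round $j$, where $r_j=1$. Therefore

$$\mathbb E(c(X)-Z)^2\lesssim\sum_i8^{-i}(1+i)4^{i-j}\lesssim4^{-j}.$$

Together with $\mathbb E(Z-u)^2\le4^{-j}$, this proves the distance bound.

Finally, the law of the bits depends on a prompt only through $c$. Given $X'$, $Z$, the agreement values of all source candidates, and all their bits, each candidate therefore still has law $P(\cdot\mid c)$. These variables determine which candidate is returned. Eq. (1) now gives the conditional mean of $a(X)$. □

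*Proof of Theorem 7, upper bound.* Given $X'$ and $Z$, the variable $F_j$ averages $4^j$ independent grades in $[0,1]$. By Lemma 6, their conditional mean is $\mathbb E[g(c(X))\mid X',Z]$. Jensen's inequality and the Lipschitz condition give

$$\mathbb E\big(F_j-g(c(X'))\big)^2\le4^{-j}+\mathbb E\big(c(X)-c(X')\big)^2\lesssim4^{-j}.$$

Hence $\mathbb ED_j^2\lesssim4^{-j}$. The expectations in Eq. (3) telescope, so $\widehat R$ has bias $O(2^{-J})$. Its variance is at most a constant times

$$\sum_{j=0}^J\frac{4^{-j}}{m_j}\le4^{-J}\sum_{j=0}^J\Big(\frac1J+2^{j-J}\Big)\lesssim4^{-J}.$$

Choose $2^{-J}\asymp\varepsilon$ small enough that the error exceeds $\varepsilon$ with probability at most $1/8$.

One copy of $D_j$ uses $O(4^j)$ target calls and labels. The totals are thus $O(\sum_jm_j4^j)=O(4^JJ^2)$. One copy uses $O(W16^j)$ source calls in expectation, and

$$\sum_jm_jW16^j\le W\sum_j8^{J-j}16^j\lesssim W16^J.$$

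Stop and return an arbitrary value if the source calls would exceed eight times the resulting bound on their expectation. This adds at most $1/8$ to the failure probability. □

### A.4 Sequential lower bounds

The *type* of a prompt is $(\theta,Y)$ in the source and $\theta$ in the target. A *single-prompt rule* observes one prompt until a bounded stopping time $\tau$, counted in calls. For a type law $\pi$ and a function $\zeta$ with $\mathbb E_\pi\zeta=0$, write $\bar\zeta=\mathbb E_\pi[\zeta\mid\text{observations}]$. Changing the type law to $(1\pm\zeta)\pi$ multiplies the probability of the observations by $1\pm\bar\zeta$.

**Lemma 12** (Reduction to one prompt)**.** *Suppose two binary worlds in $\mathcal M_W$ have the same type law in one population and type laws $(1\pm\zeta)\pi$ in the other, with $|\zeta|\le1/2$. Suppose their accuracies differ by more than $2\varepsilon$, and $\mathbb E_\pi\bar\zeta^2\le\gamma\,\mathbb E_\pi\tau$ for every single-prompt rule. Then every $\varepsilon$-sufficient budget $N$ for the second population is at least $1/(32\gamma)$.*

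*Proof.* For a single-prompt rule, the Kullback–Leibler divergence between the two worlds is at most their $\chi^2$ divergence. This equals $\mathbb E_\pi[4\bar\zeta^2/(1-\bar\zeta)]\le8\gamma\mathbb E_\pi\tau\le16\gamma\mathbb E_+\tau$.

For a full design, number the prompts in order of their first call. The log-likelihood ratio of the transcript is the sum of those of the individual prompts. In the plus world, condition on the evaluator's randomness and on the types and full response sequences of all prompts except the $i$th. The design then acts on prompt $i$ as a single-prompt rule, with stopping time $\tau_i$. The total divergence is thus at most $16\gamma\sum_i\mathbb E_+\tau_i\le16\gamma N$.

A successful estimator forces the transcript laws to have total variation distance at least $1/2$. By Pinsker's inequality, their divergence is then at least $1/2$. □

The source bound and the product bound share one building block. A *cell* has a center $\theta_0$, a spacing $\delta$, and signs $\sigma,\xi$. Its atoms are $\theta_0+i\delta\in[1/4,3/4]$ for $i\in\{-1,0,1\}$. Put $\rho=3/(2W)\le3/4$.

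- The source gives mass $1-\rho$ to the center and $\rho/2$ to each side.
- The target gives mass $(1+i\xi/2)/2$ to side $i=\pm1$.
- The truth law is given by $v(\theta_0+i\delta)=i\sigma\delta/16$.

Then $\nu\le W\mu$, and Eq. (7) gives the accuracy in the cell as

$$\frac12+\frac{\theta_0}{16}+\frac\delta{32}(\xi+\sigma\delta)+\frac{\sigma\xi\theta_0\delta}{64}. \tag{12}$$

Let $\pi_P$ be the source type law with $v=0$. Under it, $Y$ is independent of $\theta$ with probabilities $p_y=(1+y/8)/2$. The actual source law is $(1+\sigma\zeta_P)\pi_P$, where $\zeta_P=iY\delta/(32p_Y)$. The target law is $(1+\xi\zeta_Q)\pi_Q$, where $\pi_Q$ is uniform on the two sides and $\zeta_Q=i/2$. Both perturbations are bounded by $1/2$.

**Lemma 13** (Information in one cell)**.** *For every single-prompt rule,*

$$\mathbb E_{\pi_P}\bar\zeta_P^2\lesssim\frac{\delta^4}W\,\mathbb E_{\pi_P}\tau,\qquad\mathbb E_{\pi_Q}\bar\zeta_Q^2\lesssim\delta^2\,\mathbb E_{\pi_Q}\tau.$$

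*Proof.* For a source rule, first condition on $Y$. Let $P_i$ be the law of the stopped responses at atom $i$. The Hellinger bound on the divergence and Wald's identity give

$$\sum\frac{(P_i-P_k)^2}{P_i+P_k}\le2\sum\big(\sqrt{P_i}-\sqrt{P_k}\big)^2\le2\,\mathrm{KL}(P_k\|P_i)\lesssim\delta^2\mathbb E_k\tau, \tag{13}$$

where the sums run over stopped response strings.

The source mixture $\bar P=(1-\rho)P_0+\frac\rho2(P_1+P_{-1})$ is at least $\frac\rho3(P_0+P_i)$ for $i=\pm1$. Also $|\bar\zeta_P|\lesssim\delta\rho|P_1-P_{-1}|/\bar P$. Hence

$$\sum\bar P\,\bar\zeta_P^2\lesssim\delta^2\rho\sum_{i=\pm1}\sum\frac{(P_i-P_0)^2}{P_i+P_0}\lesssim\delta^4\rho\,\mathbb E_0\tau.$$

The center has source mass at least $1/4$, so averaging over $Y$ proves the first claim. For the second, $\bar\zeta_Q=(P_1-P_{-1})/(2(P_1+P_{-1}))$, and Eq. (13) applies directly. □

*Proof of Theorem 7, source lower bound.* Use one cell with $\theta_0=1/2$, $\xi=1$ and $\delta=200\varepsilon$. By Eq. (12), changing $\sigma$ changes accuracy by at least $\delta/64>2\varepsilon$. Lemmas 12 and 13 give $N_P\gtrsim W\delta^{-4}$. □

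*Proof of Theorem 7, target lower bound.* Let $e_2,e_3,\dots$ be independent digits, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Put

$$\psi_j=2e_j^2-1,\qquad\theta=\tfrac12+\sum_{j\ge2}4^{-j}e_j,\qquad f=\sum_{j\ge2}4^{-j}\psi_j.$$

If two digit sequences first differ at $j$, their values of $\theta$ differ by at least $4^{-j}/3$ and their values of $f$ by at most $8\cdot4^{-j}/3$. So $f$ is an 8-Lipschitz function of $\theta\in[5/12,7/12]$, and $v=f/(320\theta)$ satisfies Eq. (6). Let $\mu$ be the law of $\theta$, and define

$$\nu_\pm=(1\pm\zeta)\mu,\qquad\zeta=\eta\sum_{j=2}^{J+1}4^j\psi_j,\qquad J=\lfloor\tfrac12\log_4(1/\varepsilon)\rfloor,\qquad\eta=\frac{960\varepsilon}J.$$

For small $\varepsilon$ we have $|\zeta|\le1/2$, so both worlds lie in $\mathcal M_W$. The $\psi_j$ are orthonormal and centered, and $\mathbb E[\psi_j\theta]=0$. By Eq. (7), the accuracies differ by $\eta J/320=3\varepsilon$.

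Consider a stopped string of $n$ responses with sum $S$ and likelihood $\mathcal L(\theta)$. Put $B=\sqrt n+|S-n\theta|$ and $h=4^{-j}$. Given all digits except $e_j$, the parameter takes three values $\theta_0,\theta_0\pm h$. The posterior mean of $\psi_j$ is then

$$\frac{\mathcal L(\theta_0+h)+\mathcal L(\theta_0-h)-2\mathcal L(\theta_0)}{\mathcal L(\theta_0+h)+\mathcal L(\theta_0-h)+2\mathcal L(\theta_0)}. \tag{14}$$

On $[1/4,3/4]$ we have $(\log\mathcal L)'(t)=(S-nt)/(1-t^2)$ and $|(\log\mathcal L)''|\lesssim n$. If $hB\le1$, then $|S-nt|\le B+2nh\le3B$ throughout $[\theta_0-h,\theta_0+h]$. On that interval $\mathcal L$ varies by a bounded factor and $|\mathcal L''|\lesssim B^2\mathcal L$. Thus Eq. (14) is always $O(\min\{1,h^2B^2\})$ in absolute value.

Since $\sum_j4^j\min\{1,16^{-j}B^2\}\lesssim B$, it follows that $|\bar\zeta|\lesssim\eta\,\mathbb E[B\mid\text{observations}]$. Wald's second identity gives $\mathbb EB^2\le4\mathbb E\tau$. Hence $\mathbb E\bar\zeta^2\lesssim\eta^2\mathbb E\tau$, and Lemma 12 yields $N_Q\gtrsim J^2/\varepsilon^2$. □

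### A.5 Batch designs

*Proof of Theorem 8, lower bound.* The first two inequalities follow from Theorem 7. For the third, put $d=\lfloor1/(4096\varepsilon)\rfloor$ and $\delta=1/(8d)$. Then $\delta\ge512\varepsilon$ and $\delta\asymp\varepsilon$. In both populations, take the uniform mixture of $d$ cells with centers $\theta_b=1/4+(4b-2)\delta$ and signs $\sigma_b,\xi_b$, for $b=1,\dots,d$. Atoms in different cells are at least $2\delta$ apart, so Eq. (6) holds. Every choice of signs gives a world in $\mathcal M_W$.

*Separation.* Under the priors $\Pi_\pm$, let the $\sigma_b$ be independent uniform signs and set $\xi_b=\pm\sigma_b$. Write $\bar\sigma$ for their average. The centers average to $1/2$, so Eq. (12) gives

$$\Big|\bar a-\frac{17}{32}\mp\frac\delta{128}\Big|\le\frac\delta{16}|\bar\sigma|.$$

For small $\varepsilon_0$, we have $|\bar\sigma|\le1/16$ with probability at least $0.99$. On this event $\bar a$ lies at least $\delta/256>\varepsilon$ from $17/32$, on the side given by the prior. A successful estimator thus identifies either prior with probability at least $0.74$. The two transcript laws must have total variation distance at least $0.48$.

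*Posterior martingales.* Reveal each batch at once, together with the cell of its prompt. Its size $n$ is chosen before this cell is known, and the cell is uniform given the past. Work under the reference prior $\Pi_0$ that makes all $2d$ signs independent and uniform, and condition on the evaluator's randomness.

Apart from factors free of the signs, a batch in cell $b$ contributes $1+\sigma_b\bar\zeta_P$ or $1+\xi_b\bar\zeta_Q$ to the likelihood. The signs therefore remain independent a posteriori. Their posterior means $\widehat\sigma_b,\widehat\xi_b$ are martingales starting at zero, and each batch changes at most one of them.

A source batch in cell $b$ has predictive density $1+\widehat\sigma_b\bar\zeta_P$ relative to its law under $\pi_P$. By Bayes' rule, it changes $\widehat\sigma_b$ by

$$\frac{\bar\zeta_P(1-\widehat\sigma_b^2)}{1+\widehat\sigma_b\bar\zeta_P}.$$

Before the cell is revealed, the conditional variance of the change in $\widehat\sigma_b$ is therefore at most $(2/d)\mathbb E_{\pi_P}\bar\zeta_P^2$. By Lemma 13 this is $O(n\delta^4/(Wd))$. For a target batch, the same calculation gives $O(n\delta^2/d)$. The total predictable quadratic variations of $\widehat\sigma_b$ and $\widehat\xi_b$ are thus bounded on every path by

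$$\gamma_P=\frac{CN_P\delta^4}{Wd}\qquad\text{and}\qquad\gamma_Q=\frac{CN_Q\delta^2}d.$$

Let $M_b=\widehat\sigma_b\widehat\xi_b$. Since only one posterior mean moves at each step, the $M_b$ are pairwise orthogonal martingales. Summing their conditional increment variances and using Doob's $L^2$ inequality gives, at the final time,

$$\mathbb EM_b^2\le\gamma_Q\,\mathbb E\max\widehat\sigma_b^2+\gamma_P\,\mathbb E\max\widehat\xi_b^2\le8\gamma_P\gamma_Q,$$

where the maxima run over time. Consequently

$$\mathbb E\Big(\sum_bM_b\Big)^2=\mathbb E\sum_bM_b^2\le8d\gamma_P\gamma_Q\lesssim\frac{N_PN_Q\varepsilon^7}W. \tag{15}$$

*Indistinguishability.* The prior $\Pi_\pm$ has density $\prod_b(1\pm\sigma_b\xi_b)$ relative to $\Pi_0$. By posterior independence, its transcript law has density $\Lambda_\pm=\prod_b(1\pm M_b)$ relative to the reference transcript law.

Suppose $N_PN_Q<\kappa W\varepsilon^{-7}$, with $\kappa$ small enough that the expectations in Eq. (15) are at most $10^{-6}$. With reference probability at least $0.98$, both $|\sum_bM_b|$ and $\sum_bM_b^2$ are at most $0.01$. On that event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le0.1$ gives $\Lambda_\pm\ge0.98$. The total variation distance is then $1-\mathbb E\min\{\Lambda_+,\Lambda_-\}\le0.04$, contradicting the separation above. □

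*Proof of Theorem 8, upper bound.* Put $L=\lceil\log W\rceil$, and let $2^{-J}$ be a small constant multiple of $\varepsilon$. For a prompt from either population and $0\le j\le J$, let $Z_j$ be the mean of $L4^j$ fresh bits, rounded down to a multiple of $2^{-j}$. Its source and target laws satisfy $Q_j\le WP_j$ and have at most $2^j+1$ atoms. Set $g_j(z)=\mathbb E_P[g(c)\mid Z_j=z]$, which is also the conditional mean of a grade.

*Smoothing error.* For $y\ge2^{1-j}$, Hoeffding's inequality gives $\mathbb P(|Z_j-c|>y\mid c)\le2\exp(-L4^jy^2/2)$. By Jensen's inequality and overlap,

$$\mathbb E_Q\big(g_j(Z_j)-g(Z_j)\big)^2\le4^{1-j}+W\,\mathbb E_P\big[(Z_j-c)^2\mathbf 1\{|Z_j-c|>2^{1-j}\}\big]\lesssim4^{-j}.$$

Since $\mathbb E_Q(Z_j-c)^2\lesssim4^{-j}$, we obtain

$$\mathbb E_Q\big(g_j(Z_j)-g(c)\big)^2\lesssim4^{-j}. \tag{16}$$

*Source sample.* Draw $n=\lfloor N_P/(4L4^J)\rfloor$ source prompts, and record $Z_0,\dots,Z_J$ and one grade for each. This fits the source budget, and the first budget condition ensures $n\ge W4^J$. Let $n_{j,z}$ count the prompts with $Z_j=z$. Let $\widehat g_j(z)$ be their mean grade, or zero if there are none. The binomial law gives

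$$\mathbb E\frac1{\max\{n_{j,z},1\}}\le\mathbb E\frac2{n_{j,z}+1}\le\frac2{nP_j(z)}. \tag{17}$$

Given the counts, the mean squared error of $\widehat g_j(z)$ for $g_j(z)$ is at most $1/\max\{n_{j,z},1\}$. For an independent target prompt, Eqs. (16) and (17) therefore yield

$$\mathbb E\big(\widehat g_j(Z_j)-g(c)\big)^2\lesssim4^{-j}+W2^j/n. \tag{18}$$

*Target sample.* Use the estimator in Eq. (3) with $D_j=\widehat g_j(Z_j)-\widehat g_{j-1}(Z_{j-1})$, where $\widehat g_{-1}=0$, and with

$$m_j=4^{J-j}J+\big\lceil2^{J-j}W8^J/n\big\rceil$$

fresh target prompts at level $j$. By Eq. (18), its variance given the source sample has expectation at most a constant times

$$\sum_j\frac{4^{-j}+W2^j/n}{m_j}\le4^{-J}\sum_j\Big(\frac1J+4^{j-J}\Big)\lesssim4^{-J}.$$

The conditional mean of $1-\widehat R$ telescopes to $\sum_zQ_J(z)\widehat g_J(z)$. We compare this with $\sum_zQ_J(z)g_J(z)$, which is within $O(2^{-J})$ of $\bar a$ by Eq. (16). By Eq. (17), empty bins have expected target mass $O(W2^J/n)=O(2^{-J})$. Given the level-$J$ bin assignments, errors in nonempty bins are independent and centered. Their weighted sum has second moment at most

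$$\sum_z\frac{2Q_J(z)^2}{nP_J(z)}\le\frac{2W}n\le2\cdot4^{-J}.$$

Thus $\mathbb E|\widehat R-R_Q|\lesssim2^{-J}$, and Markov's inequality gives the required success probability.

The number of target calls is at most a constant times

$$L\sum_j4^jm_j\lesssim L4^JJ^2+\frac{LW2^{5J}}n\lesssim L\varepsilon^{-2}\log^2(1/\varepsilon)+\frac{L^2W\varepsilon^{-7}}{N_P}.$$

The second and third budget conditions keep this within $N_Q$. All cluster sizes were fixed in advance. □

*Proof of Corollary 9.* Solve the inequalities of Theorems 7 and 8 for $\varepsilon$. Up to constants, the target condition is equivalent to $\varepsilon\gtrsim(\log N_Q)/\sqrt{N_Q}$. If the resulting threshold exceeds a constant multiple of $\varepsilon_0$, use the trivial error bound of one and apply the lower bounds at a sufficiently small constant error. □
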